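# On the Limits of Attractive Count Graphical Models on Locally Tree-Like Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical models for counts are usually judged by whether they remain normalizable when their edge weights are positive. We ask how much positive dependence they can actually deliver in high dimensions. We treat all attractive pairwise models on sparse, locally tree-like graphs, subject to a second-moment bound. The potentials may vary across nodes and edges.

On random $d$-regular graphs with $d\ge3$, the answer is exact. A symmetric, totally positive bivariate law with full support can be the limiting law of neighboring counts, with the variance of the average count tending to zero, if and only if it is hypercontractive from $L^{d/(d-1)}$ to $L^d$. Up to closure, the same condition describes the models whose total count has linear variance, on any locally tree-like $d$-regular graphs. An entropy inequality extends the obstruction to unequal degrees.

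For these models on $d$-regular graphs, the largest edge correlation compatible with Poisson($\lambda$) marginals is of order $\lambda\{(1+1/\lambda)^{2/d}-1\}$, and is asymptotic to $\lambda^{1-2/d}$ as $\lambda\to0$. Neighbors can have no tail dependence, and the classical bivariate Poisson law is unattainable. Dependent Poisson marginals also force the sufficient statistic to be $O(\sqrt{x\log x})$, whatever the base measure.

## 1 Introduction

Markov random fields describe a joint distribution through interactions along the edges of a graph. For count data, the basic example is the auto-Poisson model of Besag [2], which can be normalized only when no edge weight is positive. Since counts are often positively associated, much work has gone into removing this restriction.

Yang, Ravikumar, Allen and Liu [1] showed that the Winsorized conditionals of [3] admit no joint distribution. They proposed truncated, quadratic and sub-linear Poisson graphical models (TPGM, QPGM and SPGM) in their place. Square-root and nonparametric variants followed [4, 5]; see [6] for a review. A second line of work fixes the marginals. It includes sums of independent Poisson variables [7], their extension to Markov fields on trees [8], and minimum information models [9].

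Does permitting positive weights give a model rich positive dependence? A remark in [1] suggests otherwise: unless the positive weights of a TPGM are small, its variables all become large together. Similar degeneracy is familiar from network models [10, 11]. Could a better sufficient statistic or base measure prevent it? We show that, for attractive models on sparse locally tree-like graphs, there is a limit that no such choice can pass. On regular graphs we locate it exactly.

The closest earlier results start from given potentials and find the marginals. Dembo and Montanari [12] solved the ferromagnetic Ising model on locally tree-like graphs, and [13] treats further factor models. Galanis, Štefankovič and Vigoda [14] identified the dominant phases of a fixed finite spin system on random bipartite regular graphs through an induced matrix norm. That norm is the one in our criterion. Our question runs in the opposite direction. We must rule out every choice of attractive potentials, including unbounded ones chosen with knowledge of the graph, on an infinite state space.

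Our contributions concern attractive models whose total count has variance of order the dimension. (1) We prove an entropy inequality for the marginals of such models on sparse locally tree-like graphs. (2) We prove a converse for bounded counts when the inequality holds with a margin. On regular graphs of this kind, (3) we deduce that hypercontractivity characterizes the attainable edge laws up to closure. We then (4) determine the largest correlation for Poisson marginals, within absolute constants for every mean and degree, and exactly in the limits of small and large means. Finally, (5) we show that sub-linear sufficient statistics, proposed in [1], are necessary for dependent Poisson marginals.

## 2 Attractive Count Models & Collapse

Let $G=(V,E)$ have $p$ nodes, with degrees $d_s\ge1$. Each $X_s$ ranges over $\{0,\dots,R_s\}$ or over $\{0,1,2,\dots\}$. We consider distributions

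$$P(X)=\exp\Big\{\sum_{s\in V}\phi_s(X_s)+\sum_{(s,t)\in E}\psi_{st}(X_s,X_t)-A\Big\}.\tag{1}$$

The potentials are real-valued and normalized to vanish when an argument is zero. We assume that they have finite expectations and that the counts have finite variances.

The model is *attractive* if each $\psi_{st}$ is supermodular:

$$\psi_{st}(x+1,y+1)+\psi_{st}(x,y)\ge\psi_{st}(x+1,y)+\psi_{st}(x,y+1).$$

This holds for $\psi_{st}=\theta_{st}B(x)B(y)$ whenever $\theta_{st}\ge0$ and $B$ is nondecreasing. It therefore covers the TPGM, QPGM, SPGM and square-root models with non-negative weights.

### 2.1 The High-Dimensional Regime

We study sequences of models with $p\to\infty$, under two conditions.

**(G)** The graphs are *sparse and locally tree-like*. That is,
$$\lim_{b\to\infty}\limsup_p\,p^{-1}\textstyle\sum_s d_s\mathbb I(d_s>b)=0,$$
and for each $r$, only $o(p)$ nodes have a cycle in their ball of radius $r$.

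**(M)** $\sum_s d_s\,\mathbb EX_s^2=O(p)$.

Condition (G) allows hubs and implies $|E|=O(p)$. Random regular graphs satisfy it almost surely.

Let $T=\sum_sX_s$. A sequence is *stable* if $\operatorname{Var}T=O(p)$. Covariances in an attractive model are non-negative, so this says that the average node has bounded total covariance with the network. A sequence *collapses* if $\liminf\operatorname{Var}T/p^2>0$. In that case the variance of the average count does not vanish, however large the network is.

### 2.2 An Entropy Gap

A *pseudo-marginal* $\boldsymbol\nu$ consists of node laws $\nu_s$ and edge laws $\nu_{st}$, where $\nu_{st}$ has marginals $\nu_s$ and $\nu_t$. It need not come from a joint distribution. Write $\boldsymbol\mu=(\pi_s,\mu_{st})$ for the marginals of $P$. With $H$ denoting entropy and $D$ Kullback–Leibler divergence, define

$$S(\boldsymbol\nu)=\sum_{(s,t)\in E}H(\nu_{st})-\sum_s(d_s-1)H(\nu_s),\qquad \Delta(P)=H(P)-S(\boldsymbol\mu),$$

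$$F_{\boldsymbol\mu}(\boldsymbol\nu)=\sum_s(d_s-1)D(\nu_s\|\pi_s)-\sum_{(s,t)\in E}D(\nu_{st}\|\mu_{st}).$$

Here $S$ is the Bethe entropy, and $\Delta(P)=0$ on a tree.

We also use the *double cover* of $G$. It has nodes $s^+,s^-$ for each $s$, and an edge $(s^+,t^-)$ for each ordered pair of neighbors. It inherits the potentials and the laws $\pi_s,\mu_{st}$ from $G$.

**Proposition 1.** *Let $P$ be attractive, and let $\boldsymbol\nu$ be a pseudo-marginal with $\nu_{st}\le L\mu_{st}$ on every edge. For $0<\alpha\le1/(2L)$,*

$$F_{\boldsymbol\mu}(\boldsymbol\nu)\le\Delta(P)/\alpha+2\alpha L|E|.$$

*On the double cover, the same holds with the right side doubled.*

No potential appears in this bound, so it remains to control $\Delta$. We say that models on $d$-regular graphs *realize* a symmetric bivariate law $\mu$ if (M) holds and $\sum_{(s,t)\in E}\|\mu_{st}-\mu\|_{\rm TV}=o(p)$.

**Proposition 2.** *A sequence of attractive models has $\Delta(P)=o(p)$ in each of the following cases.*

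*(a) Conditions (G) and (M) hold and the sequence is stable.*

*(b) The graphs are uniformly random and $d$-regular, the models realize some $\mu$, and $\operatorname{Var}T=o(p^2)$. This holds almost surely, for all such sequences simultaneously.*

## 3 The Attainable Dependencies

### 3.1 General Networks

Together, the two propositions constrain the marginals of every stable model.

**Theorem 1.** *Consider a stable sequence of attractive models satisfying (G) and (M), and fix $L$. Uniformly over pseudo-marginals with $\nu_{st}\le L\mu_{st}$, on $G$ or on its double cover,*

$$\sum_s(d_s-1)D(\nu_s\|\pi_s)\le\sum_{(s,t)}D(\nu_{st}\|\mu_{st})+o(p).\tag{2}$$

Is this the only obstruction? Call a bivariate law *totally positive* if it is strictly positive on its domain and its logarithm is supermodular. For bounded counts, (2) with a margin is sufficient.

**Theorem 2.** *Fix $R$ and $c>0$, and let the graphs satisfy (G). Let $\boldsymbol\mu$ be a pseudo-marginal on $\{0,\dots,R\}$ with totally positive edge laws. Suppose that*

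$$F_{\boldsymbol\mu}(\boldsymbol\nu)\le-c\sum_{(s,t)\in E}D(\nu_{st}\|\mu_{st})\quad\text{for every }\boldsymbol\nu\text{ on }G.\tag{3}$$

*Then, for some $h=h_p\to0$, the attractive models*

$$P_h(X)\propto e^{hT}\prod_s\pi_s(X_s)\prod_{(s,t)\in E}\frac{\mu_{st}(X_s,X_t)}{\pi_s(X_s)\pi_t(X_t)}\tag{4}$$

*are stable, and their edge laws $\mu^h_{st}$ satisfy $\sum_{(s,t)}\|\mu^h_{st}-\mu_{st}\|_{\rm TV}=o(p)$.*

### 3.2 Regular Networks

A *candidate* is a symmetric, totally positive law $\mu$ on $\mathcal X^2$ with finite second moments. Here $\mathcal X$ is $\{0,\dots,R\}$ or $\{0,1,2,\dots\}$. We write $\pi$ for its marginal.

For real $k\ge2$, call $\mu$ *$k$-hypercontractive* if, with $q=k/(k-1)$,

$$\mathbb E_\mu f(X)g(Y)\le\|f\|_{L^q(\pi)}\|g\|_{L^q(\pi)}\quad\text{for all }f,g\ge0.\tag{5}$$

Equivalently, the conditional expectation operator of $\mu$ is a contraction from $L^q(\pi)$ to $L^k(\pi)$. The following is our main result.

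**Theorem 3.** *Let $d\ge3$, let $\mu$ be a candidate, and consider $d$-regular graphs satisfying (G).*

*(a) If $\mu$ is not $d$-hypercontractive, every sequence of attractive models realizing $\mu$ has $\operatorname{Var}T/p\to\infty$. If the graphs are uniformly random, then almost surely every such sequence collapses.*

*(b) If $\mu$ is $d$-hypercontractive, it is realized by attractive models with $\operatorname{Var}T=o(p^2)$. Moreover, $\mu$ is a total variation limit of candidates with the same marginal $\pi$, each realized by a stable attractive sequence.*

On random regular graphs, (5) is thus necessary and sufficient for realizing $\mu$ without collapse. The edge potentials constructed in (b) stop changing beyond a cutoff, as those of the SPGM do.

## 4 Consequences for Poisson Variants

### 4.1 The Largest Correlation

Let $\rho_d(\lambda)$ be the supremum of $\operatorname{Corr}_\mu(X,Y)$ over candidates with Poisson($\lambda$) marginals that stable attractive models realize on given $d$-regular graphs satisfying (G). By Theorem 3, this equals the supremum over $d$-hypercontractive candidates, so it does not depend on the graphs. On random regular graphs, it is unchanged if stability is weakened to $\operatorname{Var}T=o(p^2)$.

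**Theorem 4.** *(a) There are absolute constants $c,C>0$ such that, for all $d\ge3$ and $\lambda>0$,*

$$c\le\frac{\rho_d(\lambda)}{\lambda\{(1+1/\lambda)^{2/d}-1\}}\le C.$$

*For fixed $d$, we have $\rho_d(\lambda)\sim\lambda^{1-2/d}$ as $\lambda\to0$, and $\rho_d(\lambda)\to1/(d-1)$ as $\lambda\to\infty$.*

*(b) Consider any graphs satisfying (G) whose average degree tends to $\bar d>2$. Suppose a stable attractive sequence has Poisson($\lambda$) marginals and correlation at least $\rho$ on every edge. Then*

$$\rho\le\lambda^{1-2/\bar d}+3\lambda.$$

For $d=10$ and $\lambda=0.001$, the proof places $\rho_d(\lambda)$ between $0.0029$ and $0.007$. The large-count limit is $1/9$.

The marginals themselves do not cause this restriction. Put independent Poisson($\lambda/d$) variables on the edges, and add them at each node. This gives Poisson($\lambda$) marginals, edge correlation $1/d$ and $\operatorname{Var}T=2\lambda p$, for every $\lambda$. The restriction is the cost of requiring an attractive Markov field.

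### 4.2 Tails and Sufficient Statistics

Theorem 3 of [1] says that a linear sufficient statistic with positive weights needs a base measure of at least quadratic growth. This does not by itself force thin marginal tails: on a single edge, a linear statistic is compatible with Poisson marginals [9]. In a stable network, the restriction reaches the marginals.

**Theorem 5.** *Let $d\ge3$, and let a candidate $\mu$ be realized by stable attractive models on $d$-regular graphs satisfying (G).*

*(a) For every $k\in\mathcal X$,*
$$\mu(Y\ge k\mid X\ge k)\le\pi(X\ge k)^{1-2/d}.$$
*In particular, $\mu$ is not the law of $(Z_0+Z_1,Z_0+Z_2)$ for independent Poisson variables with positive means.*

*(b) Suppose the edge potentials are $\theta_{st}B(x)B(y)$, with $\theta_{st}\ge0$ and a fixed nondecreasing $B$ with $B(0)=0$. The node potentials are arbitrary. If $\mu\ne\pi\otimes\pi$ and $\sum_x\pi(x)^{1/6}<\infty$, then*

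$$B(x)^2=O\big(1+\log(1/\pi(x))\big).$$

Thus a linear statistic forces sub-Gaussian marginals. Poisson marginals require $B(x)=O(\sqrt{x\log x})$, and negative binomial marginals require $B(x)=O(\sqrt x)$.

Part (a) applies to the edge laws of the tree-structured Poisson fields of [8] with equal means. However weak their positive correlation, they have no stable attractive realization on these graphs.

# Appendix

## A Discussion

Normalizability decides whether a count model exists. In the regime studied here, hypercontractivity decides whether it can have a prescribed local dependence without collapsing. Since (5) involves only two variables, it can be checked before any potentials are chosen.

The results are limited to attractive pairwise models. We do not determine how much additional negative edges can help, nor what happens on lattices and other graphs with many short cycles. Our constructions match the prescribed marginals asymptotically and on average, rather than exactly at each node. For unequal degrees, the converse in Theorem 2 requires bounded counts and a margin.

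## B Proofs

### B.1 Preliminary Lemmas

For the model (1), put

$$\Lambda(\boldsymbol\nu)=\sum_s\mathbb E_{\nu_s}\phi_s+\sum_{(s,t)}\mathbb E_{\nu_{st}}\psi_{st}-A.$$

This function is affine, and $\Lambda(\boldsymbol\mu)=-H(P)$. On the double cover we replace $A$ by $2A$.

**Lemma 1** (after [15, 16]). *Let $P$ be attractive. Let $\boldsymbol\nu$, on $G$ or its double cover, have finite entropies and make the potentials integrable. Then $\Lambda(\boldsymbol\nu)+S(\boldsymbol\nu)\le0$. In particular, $\Delta(P)\ge0$.*

*Proof.* Suppose first that the domains are finite. Ruozzi [15, Theorem 4.1] proves that if a binary model with non-negative log-supermodular factors has partition function $Z$, then each $k$-fold cover has partition function at most $Z^k$.

Encode $X_s$ by the bits $\mathbb I(X_s\ge j)$, and let each factor vanish on invalid strings. These factors are log-supermodular, and covers of $G$ give covers of the binary model. Hence each $k$-fold cover of $G$ has partition function at most $e^{kA}$.

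Vontobel's theorem [16], valid for finite alphabets, states that $\exp\{A+\max(\Lambda+S)\}$ is the limit superior of the $k$-th root of the average partition function of the $k$-fold covers. This proves the claim on $G$. It also proves it on the double cover, whose $k$-fold covers are $2k$-fold covers of $G$.

For infinite domains, restrict the weights to counts at most $J$, which lowers the partition function. Push $\boldsymbol\nu$ forward by $x\mapsto x\,\mathbb I(x\le J)$, and let $J\to\infty$. Expected potentials converge by dominated convergence. Entropies converge because they are lower semicontinuous and do not increase under a map. ∎

**Lemma 2.** *Let $P$ be attractive.*

*(i) If $f$ and $g$ have Lipschitz constants $a_s$ and $b_s$ in coordinate $s$, then*
$$|\operatorname{Cov}(f(X),g(X))|\le\textstyle\sum_{s,t}a_sb_t\operatorname{Cov}(X_s,X_t).$$

*(ii) If $f,g$ take values in $[0,1]$ and $\operatorname{dist}(u,w)>r\ge1$, then*
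$$|\operatorname{Cov}(f(X_u),g(X_w))|\le\operatorname{Cov}(X_u,T)/r.$$

*Proof.* By the FKG inequality [17] and truncation, square-integrable increasing functions have non-negative covariance. Part (i) is Newman's argument [18]. Put $U=\sum a_sX_s$ and $U'=\sum b_sX_s$. The functions $U\pm f$ and $U'\pm g$ are increasing. Add $\operatorname{Cov}(U+f,U'-g)\ge0$ to $\operatorname{Cov}(U-f,U'+g)\ge0$, and repeat with $-g$.

For (ii), let $V_j$ be the set of nodes at distance $j$ from $u$, for $1\le j\le r$. By the Markov property, replacing $g(X_w)$ by $\mathbb E[g(X_w)\mid X_{V_j}]$ leaves the covariance unchanged. This function of integer arguments lies in $[0,1]$, so it is 1-Lipschitz in each. Part (i) gives the bound $\sum_{v\in V_j}\operatorname{Cov}(X_u,X_v)$. Now average over $j$. ∎

**Lemma 3** (see [19]). *A candidate $\mu$ is $k$-hypercontractive if and only if every finitely supported law $\tau$ on $\mathcal X^2$, with marginals $\tau^\pm$, satisfies*

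$$(k-1)\{D(\tau^+\|\pi)+D(\tau^-\|\pi)\}\le kD(\tau\|\mu).\tag{6}$$

*Proof.* The Gibbs inequality gives $\log\mathbb E_\mu fg\ge\mathbb E_\tau\log(fg)-D(\tau\|\mu)$, with equality for $\tau\propto fg\mu$. Taking $f=(\tau^+/\pi)^{1/q}$ and $g=(\tau^-/\pi)^{1/q}$ shows that (5) implies (6).

Conversely, take finitely supported $f,g$ and the $\tau$ that gives equality. Apply (6), then the bound $\mathbb E_{\tau^+}\log f^q-D(\tau^+\|\pi)\le\log\mathbb E_\pi f^q$ and its analogue for $g$. This gives (5), and monotone convergence extends it to all $f,g\ge0$. ∎

### B.2 Proof of Proposition 1

The collection $\boldsymbol\nu'=(\boldsymbol\mu-\alpha\boldsymbol\nu)/(1-\alpha)$ is a pseudo-marginal. Both $\boldsymbol\nu$ and $\boldsymbol\nu'$ have bounded densities with respect to $\boldsymbol\mu$, so Lemma 1 applies to both. Averaging the two inequalities gives

$$\alpha S(\boldsymbol\nu)+(1-\alpha)S(\boldsymbol\nu')\le H(P).$$

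The function $S-F_{\boldsymbol\mu}$ is affine and equals $S(\boldsymbol\mu)$ at $\boldsymbol\mu$. Therefore

$$\alpha F_{\boldsymbol\mu}(\boldsymbol\nu)+(1-\alpha)F_{\boldsymbol\mu}(\boldsymbol\nu')\le\Delta(P).$$

Drop the non-negative node terms of $F_{\boldsymbol\mu}(\boldsymbol\nu')$, and bound each edge divergence by the $\chi^2$ divergence:

$$-F_{\boldsymbol\mu}(\boldsymbol\nu')\le\frac{\alpha^2}{(1-\alpha)^2}\sum_{(s,t)}\chi^2(\nu_{st}\|\mu_{st})\le\frac{\alpha^2L|E|}{(1-\alpha)^2}.$$

Since $\alpha\le1/2$, the claim follows. On the double cover, $\Lambda(\boldsymbol\mu)$, $S(\boldsymbol\mu)$ and $|E|$ all double. ∎

### B.3 Proof of Proposition 2 and Theorem 1

**Reduction to a finite alphabet.** Let $R\ge2$, and let $Y_s\in\{0,\dots,R\}$ satisfy

$$\mathbb E|X_s-Y_s|\le(\mathbb EX_s^2+8)/R.\tag{7}$$

Put $\eta_s=H(X_s-Y_s)$. For each set $U$ of nodes, $|H(X_U)-H(Y_U)|\le\sum_{s\in U}\eta_s$. Hence $\Delta(X)\le\Delta(Y)+2\sum_sd_s\eta_s$. The Gibbs inequality gives

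$$\eta_s\le\sqrt R\,\mathbb E|X_s-Y_s|+\log\textstyle\sum_{j\in\mathbb Z}e^{-\sqrt R|j|}.$$

By (M), with an implied constant independent of $R$,

$$\Delta(X)\le\Delta(Y)+O(p/\sqrt R).\tag{8}$$

**Case (a).** We reveal noisy counts one at a time. Related uses of the entropy chain rule appear in [20, 21].

Given $X$, draw the $Y_s$ independently, with $\mathbb P(Y_s=y\mid X)\propto R^{-|y-\min(X_s,R)|}$. Then (7) holds, and every value has conditional probability at least $c_R=R^{-R}/(R+1)$.

Number the nodes $1,\dots,p$, and let $\mathcal F_j=\sigma(Y_1,\dots,Y_j)$. Given $\mathcal F_j$, the law of $X$ is again an attractive model on $G$, since only node potentials change. Let $\iota(u,w)$ be the mutual information of $Y_u$ and $Y_w$ under the conditional law given $\mathcal F_{w-1}$. The chain rule gives

$$H(Y)=\sum_w\mathbb E\iota(w,w),\qquad H(Y_u)=\sum_w\mathbb E\iota(u,w),$$

$$H(Y_u,Y_v)\ge\sum_w\mathbb E\max\{\iota(u,w),\iota(v,w)\}.$$

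Substituting into the definition of $\Delta$,

$$\Delta(Y)\le\sum_w\mathbb E\Big[\sum_{(u,v)\in E}\min\{\iota(u,w),\iota(v,w)\}-\sum_{u\ne w}\iota(u,w)\Big].\tag{9}$$

Fix $r$, and call $u$ *bad* if its ball of radius $2r$ contains a cycle. For each $w$, we bound each minimum in (9) by its value at one endpoint.

Suppose the ball of radius $r$ about $w$ is a tree. For an edge inside it, choose the endpoint farther from $w$. These endpoints are distinct, so the negative sum absorbs their terms. For every other edge, choose an endpoint outside the ball. If the ball is not a tree, choose arbitrarily; all its nodes are then bad. Each $u$ is chosen at most $d_u$ times, so

$$\Delta(Y)\le\log(R+1)\sum_{u\text{ bad}}d_u+\sum_ud_u\Gamma_u,\qquad\Gamma_u=\sum_{w:\operatorname{dist}(u,w)>r}\mathbb E\iota(u,w).\tag{10}$$

We claim that, for a constant $C_R$ depending only on $R$,

$$\Gamma_u\le\min\{\log(R+1),\;C_R\operatorname{Cov}(X_u,T)/\sqrt r\}.\tag{11}$$

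The first bound follows from the chain rule.

For the second, the likelihood ratio of $Y_j=y+1$ to $Y_j=y$ is increasing in $X_j$. By the FKG inequality, each $\mathbb E[X_v\mid\mathcal F_j]$ is therefore increasing in $Y_j$. Any two of these conditional means thus have non-negative covariance given $\mathcal F_{j-1}$. By the law of total covariance, $\operatorname{Cov}(X_u,X_v\mid\mathcal F_j)$ is a non-negative supermartingale in $j$. So is $M_j=\operatorname{Cov}(X_u,T\mid\mathcal F_j)$.

Let $\operatorname{dist}(u,w)>r$. If $u<w$, then $\iota(u,w)=0$. Otherwise, given $\mathcal F_{w-1}$, the covariance of $\mathbb I(Y_u=a)$ and $\mathbb I(Y_w=b)$ has the form $\operatorname{Cov}(f(X_u),g(X_w))$ with $f,g\in[0,1]$. Bound the mutual information by the $\chi^2$ divergence. In each squared covariance, apply Lemma 2(i) to one factor and Lemma 2(ii) to the other. This gives

$$\iota(u,w)\le\frac{(R+1)^2}{c_R^2}\operatorname{Cov}(X_u,X_w\mid\mathcal F_{w-1})\,\frac{M_{w-1}}r.$$

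Let $\sigma$ be the first $j<p$ with $M_j>\sqrt r$, or $p$ if there is none. By the supermartingale property, the terms of $\Gamma_u$ with $w\le\sigma$ contribute at most

$$(R+1)^2c_R^{-2}\operatorname{Cov}(X_u,T)/\sqrt r.$$

By the chain rule given $\mathcal F_\sigma$, the terms with $w>\sigma$ contribute at most $\mathbb P(\sigma<p)\log(R+1)$. The maximal inequality gives $\mathbb P(\sigma<p)\le\operatorname{Cov}(X_u,T)/\sqrt r$. This proves (11).

For any degree cutoff $b$, (10) and (11) yield

$$\Delta(Y)\le\log(R+1)\Big(2\sum_ud_u\mathbb I(d_u>b)+b\,\#\{\text{bad nodes}\}\Big)+\frac{bC_R\operatorname{Var}T}{\sqrt r}.$$

Insert this in (8) and divide by $p$. Let $p$, $r$, $b$ and $R$ tend to infinity, in that order. This proves (a).

**Case (b).** Take $Y_s=\min(X_s,R)$, which satisfies (7), and let $\mu^R$ be the corresponding image of $\mu$. The *type* of a labeling of the nodes is the empirical law of its pairs over the $dp$ oriented edges. By Lemma 2(i), each entry of the type of $Y$ has variance at most $4\operatorname{Var}T/p^2$. The type therefore converges in probability to $\mu^R$.

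We use the standard first-moment count; see [22]. For a type $\tau$, at most $e^{pH(\tau^+)}$ labelings have the required node frequencies. For each, Stirling's formula shows that a uniform pairing of half-edges produces $\tau$ with probability at most

$$p^{O(1)}\exp\{-\tfrac{dp}2(2H(\tau^+)-H(\tau))\}.$$

Conditioning the pairing to be a simple graph costs a constant factor. Put $s(\tau)=\frac d2H(\tau)-(d-1)H(\tau^+)$.

There are polynomially many types. By Markov's inequality and Borel–Cantelli, almost surely the following holds for every $R$ and all large $p$: each type $\tau$ has at most $\exp\{ps(\tau)+\sqrt p\}$ labelings. This event depends only on the graphs. On it, conditioning on the type of $Y$ gives

$$H(Y)\le ps(\mu^R)+o(p).$$

The Bethe entropy of $Y$ is also $ps(\mu^R)+o(p)$. Thus $\Delta(Y)\le o(p)$, and (8) proves (b).

Theorem 1 follows from (a) and Proposition 1, by letting $p\to\infty$ and then $\alpha\to0$. ∎

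### B.4 Proof of Theorem 2

Let $m$ be the sum of the means of the $\pi_s$. Let $A(h)$ be the logarithm of the total weight in (4), with $e^{hT}$ replaced by $e^{h(T-m)}$. Then $A''(h)=\operatorname{Var}_hT$, and $A'$ takes values in an interval of length $Rp$.

Under a pseudo-marginal $\boldsymbol\nu$, the expected log-weight plus $S(\boldsymbol\nu)$ equals

$$\Phi_h(\boldsymbol\nu)=F_{\boldsymbol\mu}(\boldsymbol\nu)+h\textstyle\sum_s(\mathbb E_{\nu_s}X-\mathbb E_{\pi_s}X).$$

Lemma 1 gives $A(h)\ge\Phi_h(\boldsymbol\mu)=0$. If $\boldsymbol\mu^h$ denotes the marginals of $P_h$, then $A(h)=\Delta(P_h)+\Phi_h(\boldsymbol\mu^h)$.

Put $C=R^2/(2c)$. By Pinsker's inequality, the term of $\Phi_h$ linear in $h$ at node $s$ is at most

$$|h|R\sqrt{D(\nu_s\|\pi_s)/2}\le\tfrac c4D(\nu_s\|\pi_s)+Ch^2.$$

Also $\sum_sD(\nu_s\|\pi_s)\le2\sum_{(s,t)}D(\nu_{st}\|\mu_{st})$. Hence (3) gives

$$0\le A(h)\le\Delta(P_h)+Ch^2p-\frac c2\sum_{(s,t)}D(\mu^h_{st}\|\mu_{st}).\tag{12}$$

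Fix $\delta>0$. By the mean value theorem, there are $h^+\in[\delta,2\delta]$ and $h^-\in[-2\delta,-\delta]$ at which $A''\le Rp/\delta$. These two sequences of models are stable. Proposition 2 and (12) give $A(h^\pm)\le4C\delta^2p+o(p)$.

Since $A\ge0$, the second divided difference of $A$ at $h^-,0,h^+$ is at most

$$\frac{A(h^+)+A(h^-)}{2\delta^2}\le4Cp+o(p).$$

It equals $A''(h)/2$ for some $|h|\le2\delta$. So for large $p$, there is such an $h$ with $\operatorname{Var}_hT\le9Cp$.

This bound does not depend on $\delta$. Letting $\delta\to0$ slowly gives a stable sequence with $h_p\to0$. Proposition 2 and (12) now give $\sum_{(s,t)}D(\mu^{h}_{st}\|\mu_{st})=o(p)$. The Pinsker and Cauchy–Schwarz inequalities finish the proof. ∎

### B.5 Proof of Theorem 3

**Part (a).** If either conclusion fails, Proposition 2 gives a subsequence on which $\Delta(P)=o(p)$. We derive (6) with $k=d$, contradicting the hypothesis.

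Fix a finitely supported $\tau$. Take $J\ge2$ so large that its support lies in the box $(\mathcal X\cap[0,J])^2$. Let $\kappa$ be $(1-1/J)\mu$ restricted to this box. Write $m$ for its mass and $a$ for its marginal.

Call a node *good* if $\mu_{st}\ge\kappa$ on all its edges. Since $\mu$ is strictly positive, all but $o(p)$ nodes are good. On the edge $(s^+,t^-)$ of the double cover, define

$$\nu_{s^+t^-}=\mu_{st}-\kappa+\begin{cases}m\tau&\text{if both nodes are good,}\\ \tau^+\otimes a&\text{if only }s\text{ is good,}\\ a\otimes\tau^-&\text{if only }t\text{ is good,}\\ \kappa&\text{otherwise.}\end{cases}$$

These laws form a pseudo-marginal. Its node law at $s^\pm$ is $\pi_s-a+m\tau^\pm$ if $s$ is good, and $\pi_s$ otherwise. Its densities are at most $L=1+1/\min\kappa$, where the minimum is over the box. Proposition 1 gives $F_{\boldsymbol\mu}(\boldsymbol\nu)\le o(p)$.

Each divergence in $F_{\boldsymbol\mu}(\boldsymbol\nu)$ is at most $\log L$ and involves only entries in the box. Dividing by $p$ and passing to the limit therefore gives

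$$(d-1)\sum_\pm D(\pi-a+m\tau^\pm\|\pi)\le d\,D(\mu-\kappa+m\tau\|\mu).$$

By convexity, the last divergence is at most $mD(\tau\|\mu)-(1-m)\log(1-m)$. Let $J\to\infty$, so that $m\to1$. Lower semicontinuity of the left side gives (6).

**Part (b).** Let $\mu^R$ and $\pi^R$ be the images of $\mu$ and $\pi$ under $x\mapsto\min(x,R)$. For finite $\mathcal X$, take $R=\max\mathcal X$. Merging adjacent values preserves both total positivity and (5). Let $K$ be the conditional expectation operator of $\mu^R$.

We first create the margin that Theorem 2 needs. Let $N$ be the time-$\varepsilon$ kernel of an irreducible continuous-time birth–death chain reversible for $\pi^R$. This kernel is strictly positive and totally positive [23].

A finite irreducible reversible chain has a positive logarithmic Sobolev constant, so $\|N\|_{2\to2+\delta}\le1$ for some $\delta>0$ [24]. Interpolation with $\|N\|_{\infty\to\infty}=1$ gives $\|N\|_{d\to k}\le1$, where $k=d(1+\delta/2)>d$. By duality, $\|N\|_{k/(k-1)\to d/(d-1)}\le1$.

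It follows that the symmetric law $\mu'$ with operator $NKN$ is $k$-hypercontractive. It has marginal $\pi^R$, and it is totally positive by the Cauchy–Binet formula. Summing (6) over the edges gives (3) for $\mu'$, with

$$c=1-\frac{(d-1)k}{d(k-1)}>0.$$

By Theorem 2, stable attractive models $Z$ realize $\mu'$.

Given $Z$, draw the $X_s$ independently from $\pi$ conditioned on $\min(X_s,R)=Z_s$. The law of $X$ is an attractive model whose edge potentials depend only on the counts capped at $R$. The law of total variance and Lemma 2(i) show that it is stable. Its average second moment tends to that of $\pi$.

These models realize a candidate with marginal $\pi$. That candidate tends to $\mu$ in total variation as $\varepsilon\to0$ and then, for infinite $\mathcal X$, $R\to\infty$. Taking these limits slowly enough with $p$ realizes $\mu$ itself with $\operatorname{Var}T=o(p^2)$. ∎

### B.6 Proof of Theorem 4

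**Part (b).** Let $(X,Y)$ have Poisson($\lambda$) marginals and correlation at least $\rho$. We have $\mathbb E[X^2;X\ge2]=\lambda+\lambda^2-\lambda e^{-\lambda}\le2\lambda^2$. Since $XY\le\max(X,Y)^2$,

$$\mathbb P(X=Y=1)\ge\mathbb EXY-4\lambda^2\ge\lambda(\rho-3\lambda).\tag{13}$$

We may assume $\rho>3\lambda$. Then Theorem 1 applies to the pseudo-marginal that puts every count at 1. It gives

$$\lambda(\rho-3\lambda)\le(\lambda e^{-\lambda})^{2-2/\bar d}\le\lambda^{2-2/\bar d},$$

which is the claim.

**Part (a).** With the marginals fixed, correlation is continuous in total variation. By Theorem 3, we may therefore optimize over $d$-hypercontractive candidates. Put $v=\log(1+1/\lambda)$ and $Q=\lambda(e^{2v/d}-1)$, the denominator in the statement.

*The range $\lambda\ge1/2$.* Here $1/d\le Q\le2/d$. In (5), take $f=g=1+\varepsilon\xi$ with $\xi$ bounded and centered. The terms of order $\varepsilon^2$ give $\mathbb E\xi(X)\xi(Y)\le\mathbb E\xi^2/(d-1)$. By truncation, $\rho_d(\lambda)\le1/(d-1)$.

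For the lower bound, let $(Z,Z')$ be standard normal with correlation $1/(d-1)$. Nelson's theorem [25] says that this pair satisfies (5) with $k=d$. Let $g_\lambda$ be the increasing map that sends $Z$ to a Poisson($\lambda$) variable. Then the law of $(g_\lambda(Z),g_\lambda(Z'))$ is a $d$-hypercontractive candidate.

By the Hermite expansion, its correlation is at least $\gamma(\lambda)/(d-1)$, where $\gamma(\lambda)=\operatorname{Corr}(g_\lambda(Z),Z)^2$. The function $\gamma$ is positive and continuous. It tends to 1 as $\lambda\to\infty$, because the central limit theorem and equality of second moments give $L^2$ convergence of the standardized quantiles. This proves both bounds in this range, and the limit at infinity.

*The range $\lambda\le1/2$: upper bound.* Take $f(x)=g(x)=a^x$ with $a=e^{v(1-1/d)}>2$. Then $\mathbb Ef^q=e$, so (5) gives $\mathbb Ef(X)f(Y)\le e^2$. Also $\mathbb Ef=e^{\lambda(a-1)}$. Since $f(x)-(a-1)x$ is nondecreasing, the FKG inequality gives

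$$(a-1)^2\operatorname{Cov}(X,Y)\le e^2-e^{2\lambda(a-1)}\le2e^2(1+\lambda)(1-e^{-v/d}).$$

Now $(a-1)^2\ge a^2/4\ge e^{-2v/d}/(4\lambda^2)$. Hence $\rho_d(\lambda)\le12e^2Q$.

*The range $\lambda\le1/2$: lower bound.* Put $u=-\log(e^\lambda-1)>0$, so that a Poisson($\lambda$) count is nonzero with probability $1/(1+e^u)$. We use the two-point inequality of Latała and Oleszkiewicz [26, Theorem 10.18]. On this two-point space, the noise operator with parameter $\sqrt r$ is a contraction from $L^{d/(d-1)}$ to $L^2$ and from $L^2$ to $L^d$, where

$$r=\frac{\sinh(u/d)}{\sinh(u-u/d)}\ge e^{-u}(e^{2u/d}-1).$$

Thus a pair of such indicators with correlation $r$ is $d$-hypercontractive. Replace each value 1, independently, by a Poisson($\lambda$) count conditioned to be positive. By Jensen's inequality, the resulting candidate still satisfies (5). Its correlation is $r\lambda e^u$, so

$$\rho_d(\lambda)\ge\lambda(e^{2u/d}-1).\tag{14}$$

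In this range, $u\ge0.43$ and $0\le v-u\le0.67$. Therefore

$$\frac{e^{2v/d}-1}{e^{2u/d}-1}\le\frac vu\,e^{2(v-u)/d}\le3e,$$

and $\rho_d(\lambda)\ge Q/(3e)$.

Finally, (5) gives $\mu(1,1)\le\lambda^{2-2/d}$. By (13), $\rho_d(\lambda)\le\lambda^{1-2/d}+3\lambda$. Together with (14), this proves the asymptotic formula at zero. ∎

### B.7 Proof of Theorem 5

By Theorem 3, $\mu$ is $d$-hypercontractive.

**Part (a).** Apply (5) with $f=g=\mathbb I(\cdot\ge k)$. For the bivariate Poisson law, $\mu(X\ge k,Y\ge k)\ge\mathbb P(Z_0\ge k)$. Both $\mathbb P(Z_0\ge k)$ and $\pi(X\ge k)$ equal $\exp\{-(1+o(1))k\log k\}$. This contradicts the bound, since $2-2/d>1$.

**Part (b).** We first identify the form of $\mu$. Choose $\varepsilon_p\to0$ so that all but $o(p)$ edges satisfy $\|\mu_{st}-\mu\|_{\rm TV}\le\varepsilon_p$. Let $\theta_p$ be the average of $\theta_{st}$ over these edges.

For nonzero $x,y\in\mathcal X$, the signed measure $\zeta=\delta_{(x,y)}+\delta_{(0,0)}-\delta_{(x,0)}-\delta_{(0,y)}$ has zero marginals. For small fixed $|z|$ and large $p$, adding $z\zeta$ to the laws of these edges gives a pseudo-marginal. Lemma 1 and Proposition 2 imply

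$$z\theta_pB(x)B(y)+H(\mu+z\zeta)-H(\mu)\le o(1).$$

Since $\mu$ is not a product, $B$ is not identically zero. Taking $z>0$ then shows that $\theta_p$ is bounded. Pass to a subsequential limit $\theta$. The limiting left side is maximized at $z=0$, so its derivative vanishes there:

$$\log\frac{\mu(x,y)\mu(0,0)}{\mu(x,0)\mu(0,y)}=\theta B(x)B(y).$$

Hence $\theta>0$, and by symmetry

$$\mu(x,y)=\sqrt{\mu(x,x)\mu(y,y)}\;e^{-\theta(B(x)-B(y))^2/2}.$$

By (5) and $d\ge3$, we have $\mu(x,x)\le\pi(x)^{4/3}$. Put $W=\sum_y\pi(y)^{1/6}>1$. Summing over $y$ gives

$$\pi(x)^{1/3}\le W\max_y\ \pi(y)^{1/2}e^{-\theta(B(x)-B(y))^2/2}.$$

Write $\ell=\log(1/\pi)$. For every $x$ with $\ell(x)\ge24\log W$, there is thus a $y$ with

$$\ell(y)+\theta(B(x)-B(y))^2\le\tfrac23\ell(x)+2\log W\le\tfrac34\ell(x).$$

Repeat this step until it reaches the finite set $\{\ell<24\log W\}$. The successive changes in $B$ total at most $\sqrt{\ell(x)/\theta}\,\sum_{j\ge1}(3/4)^{j/2}$. Therefore $B(x)=O(1+\sqrt{\ell(x)})$. ∎
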